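# The Price of Sparsity in Minimum-gain Pole Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many feedback links a linear plant needs in order to place its poles with about the same gain as an unconstrained static state feedback. For every real controllable plant with $n$ states, $m$ linearly independent inputs and controllability index $\kappa$, we construct one pattern of at most $2n-\kappa$ links that assigns every real characteristic polynomial with gain at most $C(1+\mu)$. Here $\mu$ is the unconstrained minimum gain for that polynomial, and $C$ depends only on the plant. The feedback is obtained by solving one linear system. For each $2\le\kappa\le n$, some plant requires $2n-\kappa$ links. Two further results show the limits of sparsity. First, if $m\ge2$ and $n\ge2m-1$, any prescribed value of $C$ forces some plant to use at least $m(n-2m+2)$ of the $mn$ possible links. Second, for $n=3r+1$, there are a fully actuated plant and a pattern that assigns every polynomial, yet needs gain of order at least $\rho^{n(2^r-1)}$ to place all poles at $-\rho$ as $\rho\to\infty$. The unconstrained gain of that plant has order $\rho$.

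## I. Introduction

Consider the plant and static state feedback

$$\dot x=Ax+Bu,\qquad u=Fx,\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $F\in\mathbb R^{m\times n}$. If $(A,B)$ is controllable, every real monic polynomial of degree $n$ is the characteristic polynomial of some $A+BF$ [2]. This imposes $n$ equations on $mn$ gains. The remaining freedom can be spent on making $F$ small, which is the minimum-gain eigenvalue assignment problem (MGEAP). It can also be spent on making $F$ sparse, so that few states have to be communicated to each actuator.

Katewa and Pasqualetti [1] combined the two goals by minimizing the gain over a given sparsity pattern. In their four-state example, removing three of the eight links raises the best gain found from $0.56$ to $1.87$. This suggests a question: *how many links must be kept if the loss in gain is to remain bounded over all choices of the poles?*

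**Related work.** The paper [1] studies optimality conditions and heuristic algorithms for a feasible pattern, and names the construction of feasible patterns as a problem for future work. It does not bound the sparse optimum in terms of the unconstrained one. For unconstrained feedback, explicit formulas and perturbation bounds appear in [4], and an optimization method in [5].

Two standard constructions bound the gain that places all poles at $-\rho$. Heymann's reduction to a single input [3] gives $O(\rho^n)$, and scaling the Brunovský form gives $O(\rho^\kappa)$. Quan and Wang [6] recently used this scaling in proving that the least transient overshoot at decay rate $\rho$ has order $\rho^{\kappa-1}$. We show that the least gain has order $\rho^{n/m}$, whatever the controllability indices are, and that a sparse feedback in the given coordinates attains this order.

Sparsest feedback patterns have also been studied for structured systems [7], [8]. The criterion there is the absence of structurally fixed modes, which in general guarantees neither static assignment nor a bound on the gain. Real spectrally arbitrary patterns [9], [10] concern the case $A=0$, $B=I$. In contrast, we treat every controllable numerical plant with independent inputs.

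Several of our tools are borrowed. Fixing all but one row of $F$ is Heymann's idea. Linearizing the pole placement map at infinite gain is known from output feedback [11], [12], and is akin to the nilpotent-Jacobian method of [9]. The spanning-tree normalization in Theorem 7 comes from [10], and Corollary 10 uses Arnold's versality argument [13].

**Contribution.** We prove three results, which to our knowledge are new. First, for a controllable plant with independent inputs, $2n-\kappa$ links match the unconstrained minimum gain up to plant-dependent multiplicative and additive constants. This count is optimal in the worst case for each $\kappa\ge2$ (Theorem 7). Second, constants that do not depend on the plant can require all but $2m(m-1)$ of the links (Theorem 11). Third, a pattern that assigns every polynomial can have a gain growth exponent that is exponential in $n$ (Theorem 12).

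**Paper organization.** Section II defines the price of a pattern. Section III constructs patterns of finite price and proves that their size is optimal. Section IV states the algorithm and gives examples. Section V contains the two negative results, and Section VI concludes.

## II. Problem formulation

### A. Notation and preliminary properties

We write $\|\cdot\|$ for the Frobenius norm, $\operatorname{adj}$ for the adjugate, $e_i$ for a canonical vector, and $[X;Y]$ for $X$ stacked above $Y$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Constants may depend on the plant and the pattern, but never on the desired poles.

We use the following standard facts [14].

- **P.1** $(A,B)$ is controllable if and only if $[sI-A\;\;B]$ has full row rank for all $s\in\mathbb C$.
- **P.2** If a single-input pair $(M,b)$ is controllable and $y\operatorname{adj}(sI-M)b\equiv0$ for a constant row $y$, then $y=0$.
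- **P.3** A polynomial matrix with full row rank at every $s\in\mathbb C$ has a polynomial right inverse.
- **P.4** For a square matrix $M$, a column $b$, a row $y$ and a scalar $a$,
$$\det(M-by)=\det M-y\operatorname{adj}(M)b,\qquad \det\begin{bmatrix}a&y\\ b&M\end{bmatrix}=a\det M-y\operatorname{adj}(M)b.$$

### B. The price of a pattern

**Assumption 1.** The pair $(A,B)$ is controllable, and $B$ has full column rank.

The *controllability index* $\kappa$ is the least integer for which $[B\;AB\;\cdots\;A^{\kappa-1}B]$ has rank $n$. The closed-loop polynomial is

$$\chi_F(s)=\det(sI-A-BF)=\det\begin{bmatrix}sI-A&-B\\-F&I_m\end{bmatrix}=s^n+\sum_{k=1}^nc_k(F)s^{n-k}.\tag{2}$$

A *target* is a real polynomial $p=s^n+\sum_kp_ks^{n-k}$. For an integer $\nu\ge1$, put

$$|p|_\nu=\max_{1\le k\le n}|p_k|^{1/\min(k,\nu)}.$$

For example, $|(s+\rho)^n|_\nu\asymp\rho^{n/\nu}$ when $\rho\ge1$ and $\nu\le n$.

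A *pattern* is a set $E$ of positions in $F$, called *links*, and $\mathbb R^E$ is the space of real matrices that vanish outside $E$. The *term rank* of $E$ is the largest number of links lying in distinct rows and distinct columns. The optimal gain of the sparse MGEAP is

$$\mu_E(p)=\min\{\|F\|:F\in\mathbb R^E,\ \chi_F=p\},$$

with $\mu_E(p)=\infty$ if no such $F$ exists. We write $\mu(p)$ when all links are allowed.

**Definition 1 (Price).** The price of $E$ is
$$\pi(E)=\sup_p\frac{\mu_E(p)}{1+\mu(p)},$$
where $p$ ranges over all targets.

A pattern of finite price assigns every target, so it has at least $n$ links [1].

**Remark 1 (The additive constant).** The term $1$ matters only near the open-loop polynomial, since $\mu$ is bounded away from zero outside any neighborhood of it. For instance, if $A$ has an eigenvalue with positive real part, finite price implies $\mu_E\le C\mu$ for all stable targets. Corollary 10 removes the additive constant altogether by using more links. □

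## III. Patterns of finite price

We begin with a lower bound that holds for every pattern.

**Lemma 2 (Lower bound on the gain).** *If $E$ has term rank $\nu\ge1$, then $|p|_\nu\le C(1+\mu_E(p))$ for all targets $p$.*

*Proof.* Up to sign, $c_k$ is a sum of $k\times k$ minors of $A+BF$, so its degree in $F$ is at most $k$. By the block determinant in (2), each monomial uses entries of $F$ from distinct rows and columns. The degree on $\mathbb R^E$ is therefore also at most $\nu$. Hence $|c_k(F)|\le C(1+\|F\|)^{\min(k,\nu)}$. ∎

To match this bound, we use feedback matrices of the form

$$F=t\,[f;K],\qquad t>0,\quad f\in\mathbb R^{1\times n},\quad K\in\mathbb R^{(m-1)\times n}.\tag{3}$$

The *coupling* $K$ is fixed, while $t$ and $f$ depend on the target. When $m=1$, the coupling is empty.

Let $\omega_k=\min(k,m)$, and let $h_k$ be the homogeneous part of $c_k$ of degree $\omega_k$. By the preceding proof, $c_k$ has no part of higher degree. Also, (2) is affine in each row of $F$. Thus we can write

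$$t^{-\omega_k}c_k(t[f;K])=(a_t+L_tf^{\mathsf T})_k,\qquad h_k([f;K])=(a+Lf^{\mathsf T})_k,\tag{4}$$

where $a_t\to a$ in $\mathbb R^n$ and $L_t\to L$ in $\mathbb R^{n\times n}$ as $t\to\infty$.

**Lemma 3 (Upper bound on the gain).** *If $L$ is nonsingular, every target $p$ is assigned by a feedback (3) with $\|F\|\le C(1+|p|_m)$.*

*Proof.* Choose $t_0\ge1$ such that, for $t\ge t_0$, the matrix $L_t$ is invertible and both $L_t^{-1}$ and $a_t$ are bounded. Given $p$, set $t=\max(t_0,|p|_m)$ and solve

$$L_tf^{\mathsf T}=(t^{-\omega_k}p_k)_{k=1}^n-a_t.\tag{5}$$

Then $\chi_F=p$. Since $|t^{-\omega_k}p_k|\le1$, the row $f$ is bounded independently of $p$. Hence $\|F\|\le Ct$. ∎

It remains to find a sparse $K$ for which $L$ is nonsingular. Define

$$M_K=\begin{bmatrix}0\\KB\end{bmatrix}\in\mathbb R^{m\times m},\qquad R_K(s)=\begin{bmatrix}sI-A&-B\\K&0\end{bmatrix}.$$

**Definition 2 (Admissible coupling).** The coupling $K$ is admissible if

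- (a) the pair $(M_K,e_1)$ is controllable, and
- (b) $R_K(s)$ has full row rank for every $s\in\mathbb C$.

By P.1, condition (a) holds if and only if

$$Q_K(s)=KB-s\,[\,0\;\;I_{m-1}]$$

has full row rank for all $s\in\mathbb C$. In particular, (a) implies that $KB$ has full row rank.

**Lemma 4 (Nonsingularity at infinite gain).** *If $K$ is admissible, then $L$ is nonsingular.*

*Proof.* For $k\le m$, $h_k(F)$ is the coefficient of $s^{n-k}$ in $\det(sI-BF)=s^{n-m}\det(sI_m-FB)$. For $k\ge m$, it comes from the part of (2) of degree $m$ in $F$. Thus

$$\det(sI_m-FB)=s^m+\sum_{k=1}^mh_k(F)s^{m-k},\tag{6}$$

$$\det\begin{bmatrix}sI-A&-B\\-F&0\end{bmatrix}=\sum_{k=m}^nh_k(F)s^{n-k}.\tag{7}$$

Suppose that $Lf^{\mathsf T}=0$. Then each of (6) and (7) takes the same value at $[f;K]$ as at $[0;K]$.

The value of (7) at $[0;K]$ is zero. Hence $[f\;\;0]$ is a combination of the rows of $R_K(s)$ with rational coefficients. By (b) and P.3, these coefficients are polynomials. So there are polynomial rows $\alpha,\beta$ with

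$$f=\alpha(s)(sI-A)+\beta(s)K,\qquad \alpha(s)B=0.$$

Suppose that $\alpha\ne0$ has degree $d$. The coefficient of $s^{d+1}$ gives $\alpha_d+\beta_{d+1}K=0$. Multiplying by $B$ gives $\beta_{d+1}KB=0$, so $\beta_{d+1}=0$ and then $\alpha_d=0$. This is a contradiction. Therefore $\alpha=0$ and $f=\beta(0)K$.

Next, $[f;K]B=M_K+e_1fB$. By (6) and P.4, we have $fB\operatorname{adj}(sI-M_K)e_1\equiv0$. Condition (a) and P.2 give $fB=0$. Thus $\beta(0)KB=0$, which implies $\beta(0)=0$ and $f=0$. ∎

The matrix $R_K$ has one more column than rows. Let $v_K(s)$ be its vector of signed maximal minors, defined by

$$\det[R_K(s);y]=y\,v_K(s)\quad\text{for all rows }y.$$

When $v_K\not\equiv0$, let $z_K$ be the monic greatest common divisor of its entries. Condition (b) says that $z_K=1$. The next lemma spends $m-1$ links to obtain (a) and a bound on $\deg z_K$.

**Lemma 5 (Initial coupling).** *Let Assumption 1 hold and $m\ge2$. After renumbering the inputs, there is a coupling $K$ with $m-1$ nonzero entries that satisfies (a), $v_K\not\equiv0$, and*
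$$\deg z_K\le n-m+1-\kappa.$$

*Proof.* By the definition of $\kappa$, there is a row $q\ne0$ with $qA^jB=0$ for $0\le j\le\kappa-2$, and then $\ell=qA^{\kappa-1}B\ne0$. The rows of $B$ span $\mathbb R^{1\times m}$. Choose $m-1$ of them, $r_i=e_{j_i}^{\mathsf T}B$, that form a basis together with $\ell$.

By Gaussian elimination with column pivoting, we can renumber the inputs so that all leading principal minors of $[r_1;\dots;r_{m-1}]$ are nonzero. Let the $i$-th row of $K$ be $\epsilon^ie_{j_i}^{\mathsf T}$, with $\epsilon>0$.

*Condition (a).* We show that (a) holds for small $\epsilon$. Otherwise, along a sequence $\epsilon\to0$, there are points $s_\epsilon\in\mathbb C$ at which the rows $\epsilon^ir_i-s_\epsilon e_{i+1}^{\mathsf T}$ of $Q_K$ are dependent. Divide row $i$ by $\max(\epsilon^i,|s_\epsilon|)$ and pass to a convergent subsequence. The limiting rows are dependent and have the form

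$$a_ir_i-b_ie_{i+1}^{\mathsf T},\qquad\max(|a_i|,|b_i|)=1.$$

If $b_i\ne0$, then $|s_\epsilon|/\epsilon^i$ is bounded away from zero, so $a_{i'}=0$ for all $i'>i$.

Let $i$ be the last index with $a_i\ne0$, and put $i=0$ if there is none. The rows before row $i$ are $r_1,\dots,r_{i-1}$. The rows after it are nonzero multiples of $e_{i+2}^{\mathsf T},\dots,e_m^{\mathsf T}$. Deleting column $i+1$ leaves a block triangular matrix. Its determinant is a nonzero multiple of the leading principal minor of order $i$, taken to be $1$ for $i=0$. This contradicts the dependence of the rows.

*Degree of $z_K$.* Taking a Schur complement,

$$[q\;\;0]\,v_K(s)=\det(sI-A)\,\det\big([K;q](sI-A)^{-1}B\big).$$

At infinity, $K(sI-A)^{-1}B$ has leading term $s^{-1}KB$, and $q(sI-A)^{-1}B$ has leading term $s^{-\kappa}\ell$. The matrix $[KB;\ell]$ is nonsingular. The displayed polynomial is therefore nonzero and has degree $n-(m-1)-\kappa$. It is divisible by $z_K$. ∎

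The main step is that each further link can remove a root of $z_K$ without creating another.

**Lemma 6 (One link removes one zero).** *Let Assumption 1 hold. Suppose that $K$ satisfies (a), $v_K\not\equiv0$, and $\deg z_K\ge1$. Then there is a position $(i,j)$ such that, for all but finitely many real $\tau$, the coupling $K'=K+\tau e_ie_j^{\mathsf T}$ satisfies (a), $v_{K'}\not\equiv0$, and $\deg z_{K'}<\deg z_K$.*

*Proof.* Let $s_0\in\mathbb C$ be a root of $z_K$, and put $v=v_K/z_K$. Then $R_Kv=0$ and $v(s_0)\ne0$. If the first $n$ entries of $v(s_0)$ vanished, its last $m$ entries would form a nonzero vector in $\ker B$. Hence $v_j(s_0)\ne0$ for some $j\le n$.

Consider the square matrix $S(s)=[R_K(s);e_j^{\mathsf T}]$. Its determinant $z_Kv_j$ vanishes at $s_0$ to the same order as $z_K$. The last column of $\operatorname{adj}S$ is $v_K$. Denote column $n+i$ by $v^i$, for $1\le i\le m-1$. Linearity in row $n+i$ and an exchange of two rows give

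$$v_{K+\tau e_ie_j^{\mathsf T}}=v_K-\tau v^i.\tag{8}$$

We claim that some $v^i$ vanishes at $s_0$ to lower order than $z_K$. Otherwise, the last $m$ columns of $S^{-1}$ have no pole at $s_0$. The range of $S(s_0)$ then contains $e_{n+1},\dots,e_{n+m}$. Since $S(s_0)$ is singular, it has a nonzero left null vector, necessarily of the form $[\alpha\;\;0]$. This gives $\alpha[s_0I-A\;\;{-B}]=0$, contrary to P.1.

Fix such an $i$, and let $z$ be the monic greatest common divisor of all entries of $v_K$ and $v^i$. It is a proper divisor of $z_K$. The vectors $v_K/z$ and $v^i/z$ have no common zero. They are independent over $\mathbb R(s)$, because $\operatorname{adj}S$ is nonsingular. Thus they are dependent at only finitely many points of $\mathbb C$, and at each such point $(v_K-\tau v^i)/z$ vanishes for at most one $\tau$. By (8), $z_{K'}=z$ for all but finitely many $\tau$.

Finally, the determinant of the controllability matrix of $(M_{K'},e_1)$ is a polynomial in $\tau$ that is nonzero at $\tau=0$. So (a) fails for only finitely many $\tau$. ∎

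We can now state the main result.

**Theorem 7 (Number of links for finite price).**

*(i) Under Assumption 1, there is a pattern $E$ with at most $2n-\kappa$ links such that, uniformly over all targets,*
$$1+\mu_E(p)\asymp1+\mu(p)\asymp1+|p|_m.\tag{9}$$
*In particular, $\pi(E)<\infty$.*

*(ii) For all integers $2\le\kappa\le n$, there is a plant satisfying Assumption 1, with $n$ states, $n-\kappa+1$ inputs and controllability index $\kappa$, for which every pattern of finite price has at least $2n-\kappa$ links.*

*Proof.* (i) If $m=1$, then $\kappa=n$ and the empty coupling is admissible. Otherwise, start from Lemma 5 and apply Lemma 6 until $z_K=1$. The resulting coupling is admissible, and its number of nonzero entries is at most

$$(m-1)+(n-m+1-\kappa)=n-\kappa.$$

Let $E$ consist of these positions and the whole first row of $F$. Lemmas 3 and 4 give $\mu_E(p)\le C(1+|p|_m)$. Lemma 2, applied to the full pattern, gives $|p|_m\le C(1+\mu(p))$. Since $\mu\le\mu_E$, (9) follows.

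(ii) Let $m=n-\kappa+1$. Take $m$ decoupled chains of integrators, of lengths $\kappa,1,\dots,1$, each with its own input. Let $E$ have finite price. Form an undirected graph on the chains by joining two chains whenever a link connects a state of one to the input of the other.

*The graph is connected.* Suppose that the component of the long chain has $m'<m$ chains. It has $n'=m'+\kappa-1$ states. For $F\in\mathbb R^E$, the matrix $A+BF$ is block diagonal with respect to the components. If $\chi_F=(s+\rho)^n$, the block of this component has characteristic polynomial $(s+\rho)^{n'}$. Lemma 2 for this subsystem gives $\rho^{n'/m'}\le C(1+\|F\|)$. By (9), the unconstrained gain is $O(\rho^{n/m})$. However,

$$\frac{n'}{m'}=1+\frac{\kappa-1}{m'}>1+\frac{\kappa-1}{m}=\frac nm,$$

which contradicts finite price as $\rho\to\infty$.

*Counting parameters.* Choose $m-1$ links that form a spanning tree. Rescaling all states and the input of a chain by one nonzero factor leaves $A$ and $B$ unchanged. It changes $F$, but preserves its support and $\chi_F$. By choosing these factors successively along the tree, we can make every tree entry of $F$ equal to $0$ or $1$.

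The assignable targets therefore form a union of $2^{m-1}$ polynomial images of $\mathbb R^{|E|-m+1}$. This union must be all of $\mathbb R^n$, whereas it has measure zero if $|E|-m+1<n$. Hence $|E|\ge n+m-1=2n-\kappa$. ∎

**Remark 8 (Feasibility needs fewer links).** Take the plant in (ii) with $\kappa=2$ and $n$ even. Give the double integrator its own two links. Pair the remaining integrators, and give each pair the three links of a $2\times2$ companion matrix. Every target is a product of real quadratics, so these $3n/2-1$ links assign all targets. Finite price requires $2n-2$ links. □

### A. Two consequences

For generic plants, the construction determines the order of the gain for a whole class of prescribed patterns.

**Corollary 9 (Patterns with a full row).** *Let $m\le n$, and let $E$ contain a full row and have term rank $\nu$. For every $(A,B)$ outside a proper algebraic set,*
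$$1+\mu_E(p)\asymp1+|p|_\nu .$$
*For these plants, $E$ has finite price if and only if $\nu=m$. In particular, $n+m-1$ links suffice generically.*

*Proof.* Lemma 2 gives the lower bound. For the upper bound, choose $\nu-1$ links outside the full row, in distinct rows and columns. Keep only their inputs and the input of the full row, numbered first. Let $K$ have ones at the chosen links and zeros elsewhere.

For this $\nu$-input subsystem, $\det L$ is a polynomial in the plant entries. We show that it is not identically zero. Take any $\nu$-input plant $(A',B')$ with an admissible coupling $K'$. Both $K$ and $K'$ have full row rank, so $K'=KT$ for an invertible $T$. Then $K$ is admissible for $(TA'T^{-1},TB')$, and Lemma 4 gives $\det L\ne0$ there.

Lemma 3 now gives the upper bound generically. Assumption 1 also holds generically, and comparison with (9) at $p=(s+\rho)^n$ gives the criterion for finite price. ∎

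**Corollary 10 (Purely multiplicative bound).** *Let Assumption 1 hold, and let $g$ be the largest geometric multiplicity of an eigenvalue of $A$. There is a pattern $E$ with at most $(g+2)n-\kappa$ links such that $\mu_E(p)\le C\mu(p)$ for all targets.*

*Proof.* The matrices $TA-AT+BF$ span $\mathbb R^{n\times n}$. Indeed, if $Z$ is orthogonal to all of them under the pairing $\operatorname{tr}(ZX)$, then $ZA=AZ$ and $ZB=0$. Controllability gives $Z=0$.

The codimension of the space of commutators $TA-AT$ equals the dimension of the commutant of $A$. This is at most $gn$, since $\mathbb R^n$ is generated under $A$ by $g$ vectors, and a commuting matrix is determined by their images. Hence the span is still $\mathbb R^{n\times n}$ when $F$ is restricted to a suitable pattern $E'$ with at most $gn$ links.

The map $(T,F)\mapsto T(A+BF)T^{-1}$, with $F\in\mathbb R^{E'}$, is thus a submersion at $(I,0)$. It has a smooth local right inverse sending $A$ to $(I,0)$. Consequently, for some $\eta>0$, each $A+BF'$ with $\|F'\|\le\eta$ is similar to some $A+BF$ with $F\in\mathbb R^{E'}$ and $\|F\|\le C\|F'\|$.

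Let $E$ be the union of $E'$ and the pattern of Theorem 7. The preceding paragraph handles $\mu(p)\le\eta$, and (9) handles $\mu(p)>\eta$. ∎

## IV. Design algorithm and examples

### A. Algorithm

The proof of Theorem 7 gives the following procedure, stated in exact arithmetic. The first three steps are performed once for the plant.

**Algorithm 1: Sparse assignment with finite price**

1. Construct $K$ as in Lemma 5. If $m=1$, leave $K$ empty.
2. While $z_K\ne1$, change one entry of $K$ as in Lemma 6.
3. Choose $t_0$ as in the proof of Lemma 3.
4. Given $p$, set $t=\max(t_0,|p|_m)$, solve (5), and return $F=t[f;K]$.

Step 2 runs at most $n-m+1-\kappa$ times. The output satisfies $\|F\|\le C(1+\mu(p))$, so it is compared with the global unconstrained optimum. It can also initialize the local methods of [1] on any pattern containing its support.

### B. Examples

Consider $\dot x_1=x_2$, $\dot x_2=u_2$, $\dot x_3=u_1$, for which $2n-\kappa=4$. The coupling $K=[0\;0\;1]$ is admissible, and

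$$\chi_F=s^3-tf_3s^2-t^2f_2s-t^2f_1.$$

For the target $(s+\rho)^3$, the choice $t=\rho^{3/2}$ gives

$$F=\begin{bmatrix}-\rho^{3/2}&-3\rho^{1/2}&-3\rho\\0&0&\rho^{3/2}\end{bmatrix},\qquad\|F\|^2=2\rho^3+9\rho^2+9\rho.$$

Every feedback assigning this target satisfies $\rho^3=|F_{11}F_{23}-F_{13}F_{21}|\le\|F\|^2/2$. The four-link feedback is therefore asymptotically optimal. Controlling the two chains separately needs gain at least $\rho^2$. Holding $t$ fixed, as in Heymann's construction, needs gain of order $\rho^3$.

To illustrate Step 2, take $\ddot\xi_1=u_1$ and $\ddot\xi_2=u_2$, with state

$$x=(\dot\xi_1,\ \dot\xi_1+\xi_1,\ \dot\xi_2,\ \dot\xi_2+\xi_2).$$

The initial coupling $u_2=tx_1$ has $z_K=s$. One more link gives $u_2=t(x_1+x_4)$, which is admissible. The pattern has $2n-\kappa=6$ links.

## V. Limits of sparse feedback

### A. The constant must depend on the plant

For linear equations, sparsity has a price that depends only on the dimensions. Given $n$ independent equations in $N$ unknowns, keep the $n$ columns with the largest absolute determinant. By Cramer's rule, the solution supported on them has norm at most $\sqrt{nN}$ times the minimum, for every right-hand side. Pole placement has no such property.

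**Theorem 11 (Links for a prescribed price).** *Let $m\ge2$, $n\ge2m-1$ and $C>0$. There is a plant with $n$ states and $m$ inputs, satisfying Assumption 1, for which every pattern of price at most $C$ has at least $m(n-2m+2)$ links. The same plant has a pattern of finite price with at most $n+m-1$ links.*

*Proof.* Put $k=m-1$ and $N=n-k$, and number the inputs $0,\dots,k$. For $\delta>0$, consider

$$\dot\xi_i=-\xi_i+u_i\quad(1\le i\le k),\qquad\dot\eta_l=\delta l\,\eta_l+\delta^2u_0\quad(1\le l\le N).$$

This plant satisfies Assumption 1 with $\kappa=N$, so Theorem 7 gives the last assertion. Use the state coordinates

$$x_l=\xi_l+\eta_l,\quad x_{k+l}=\delta\eta_l\quad(l\le k),\qquad x_{k+l}=\eta_l\quad(l>k).$$

*Quantities fixed by the target.* Write $u=Fx$ as

$$u_0=w\xi+\sum_l\phi_l\eta_l,\qquad(u_1,\dots,u_k)^{\mathsf T}=Z\xi+\sum_ly_l\eta_l.$$

Then $[w;Z]$ consists of the first $k$ columns of $F$, and

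$$[\phi_l;y_l]=\begin{cases}Fe_l+\delta Fe_{k+l},&l\le k,\\Fe_{k+l},&l>k.\end{cases}$$

Let $W(s)=(s+1)I-Z$ and $G_l(s)=\phi_l\det W(s)+w\operatorname{adj}(W(s))y_l$. The identity $\chi_F=\det(sI-A)\det(I-F(sI-A)^{-1}B)$ and P.4 give

$$\frac{\chi_F(s)}{\prod_l(s-\delta l)}=\det W(s)-\delta^2\sum_l\frac{G_l(s)}{s-\delta l}.$$

Taking the value at zero and the residues, we see that $\chi_F$ determines

$$H_0=\det W(0)+\delta\sum_l\frac{G_l(0)}l,\qquad H_l=G_l(\delta l)\quad(1\le l\le N).$$

These are polynomials in $(F,\delta)$. At $\delta=0$, for $1\le l\le k$,

$$H_l=w\operatorname{adj}(I-Z)\big((I-Z)+Z\big)e_l=w\operatorname{adj}(I-Z)e_l.$$

Therefore, at $\delta=0$,

$$[H_0\;\cdots\;H_k]=[\det(I-Z)\;\;\;w\operatorname{adj}(I-Z)],\qquad H_l=[H_0\;\cdots\;H_k]\,Fe_{k+l}\quad(l>k).\tag{10}$$

*Each link in the last $n-2k$ columns is needed.* Fix a row $i\in\{0,\dots,k\}$ and a column $j>2k$. Define $F^*$ by $F^*_{ij}=1$ and, if $i\ge1$, by $w=e_i^{\mathsf T}$ and $Z=e_ie_i^{\mathsf T}$. All other entries are zero, so $\|F^*\|\le\sqrt3$. At $(F^*,0)$, the row $[H_0\;\cdots\;H_k]$ has a one in position $i$ and zeros elsewhere, and $H_{j-k}=1$.

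Suppose that, along a sequence $\delta\to0$, some pattern of price at most $C$ omits $(i,j)$. Then there are matrices $F_\delta$ with

$$(F_\delta)_{ij}=0,\qquad\|F_\delta\|\le C(1+\sqrt3),\qquad\chi_{F_\delta}=\chi_{F^*}.$$

Let $F$ be a limit point. By continuity, all $H_l$ agree at $(F,0)$ and $(F^*,0)$. Equation (10) gives $F_{ij}=H_{j-k}=1$, which is a contradiction.

There are finitely many positions $(i,j)$. Hence, for small $\delta$, every pattern of price at most $C$ contains all $m(n-2k)$ of them. ∎

For $n=4m$, the bound exceeds $n^2/8$. When $m/n\to0$, the required fraction of all links tends to one.

### B. Feasibility does not control the gain

Algorithm 1 attains the exponent $n/m$. A poorly chosen pattern can be far worse than even Heymann's exponent $n$.

**Theorem 12 (Exponentially large exponent).** *Let $n=3r+1$ with $r\ge1$. There are a plant with invertible $B$ and a pattern $E$ with $n$ links such that every target is assigned by exactly one $F\in\mathbb R^E$. For some $c>0$ and all large $\rho$,*
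$$\mu_E\big((s+\rho)^n\big)\ge c\,\rho^{\,n(2^r-1)},\qquad\text{whereas}\qquad\mu\big((s+\rho)^n\big)\asymp\rho.$$

*Proof.* Identify $\mathbb R^3$ with the polynomials in $\sigma$ modulo $\sigma^3$. On $(\mathbb R^3)^r$, let $J$ multiply block $i$ by $i+\sigma$. For $y=(y_1,\dots,y_r)$, let $y^*$ be the linear functional that maps $x$ to the coefficient of $\sigma^2$ in $\sum_ix_iy_i$. The map $y\mapsto y^*$ is injective. Put

$$M=\begin{bmatrix}d&y^*\\x&J\end{bmatrix},\qquad P_i(\sigma)=x_iy_i\bmod\sigma^3.$$

On block $i$, $(sI-J)^{-1}$ is multiplication by $\sum_{j=0}^2\sigma^j(s-i)^{-j-1}$. By P.4,

$$\frac{\det(sI-M)}{\prod_i(s-i)^3}=s-d-\sum_{i=1}^r\frac{P_i(s-i)}{(s-i)^3}.\tag{11}$$

By uniqueness of partial fractions, prescribing a target is equivalent to prescribing $d$ and the polynomials $P_i=P_{i0}+P_{i1}\sigma+P_{i2}\sigma^2$.

*The plant and pattern.* Fix a constant $\gamma_0$, to be chosen below. Introduce the $n$ parameters $d$ and $\alpha_i,\beta_i,\gamma_i$, for $1\le i\le r$. For odd $i$, set

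$$x_i=\alpha_i+\beta_i\sigma+\gamma_i\sigma^2,\qquad y_i=1+\gamma_{i-1}\sigma.$$

For even $i$, exchange these two expressions. Then $x$ is an injective affine function of the parameters with odd index, and $y$ is an injective affine function of those with even index. Hence

$$M=M_0+d\,e_1e_1^{\mathsf T}+\sum_{\theta\text{ of odd index}}\theta\,b_\theta e_1^{\mathsf T}+\sum_{\theta\text{ of even index}}\theta\,e_1q_\theta,$$

where the columns $e_1,b_\theta$ are independent, and so are the rows $e_1^{\mathsf T},q_\theta$.

Complete these columns to an invertible matrix $B_0$, and these rows to an invertible matrix $T$. Then $M=M_0+B_0FT$, where the $n$ parameters occupy distinct positions in the first row and first column of $F$. Let $E$ be this set of positions. The plant $(A,B)=(TM_0T^{-1},TB_0)$ has closed-loop matrix $TMT^{-1}$.

*The unique solution.* For a given target, (11) fixes $d$ and requires

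$$\alpha_i+\beta_i\sigma+\gamma_i\sigma^2=P_i(\sigma)\,(1-\gamma_{i-1}\sigma+\gamma_{i-1}^2\sigma^2)\bmod\sigma^3.$$

These equations have exactly one solution, found successively for $i=1,\dots,r$. In particular,

$$\gamma_i=P_{i2}-P_{i1}\gamma_{i-1}+P_{i0}\gamma_{i-1}^2.\tag{12}$$

*Its growth.* For the target $(s+\rho)^n$, each $P_{ij}$ is a polynomial in $\rho$ of degree at most $n$. Moreover,

$$P_{i0}=-\frac{(i+\rho)^n}{\prod_{i'\ne i}(i-i')^3}$$

has degree exactly $n$. The coefficient of $\rho^n$ in $\gamma_1$ is thus a nonzero quadratic polynomial in $\gamma_0$. Choose $\gamma_0$ so that it does not vanish.

Then $\gamma_1$ has degree $n$ in $\rho$, and (12) gives $\deg\gamma_i=n+2\deg\gamma_{i-1}$ for $i\ge2$. Hence the entry $\gamma_r$ of $F$ has degree $n(2^r-1)$. The estimate for $\mu$ follows from (9) with $m=n$. ∎

## VI. Conclusion

Every controllable plant with independent inputs has a pattern of at most $2n-\kappa$ links that matches the unconstrained minimum gain up to plant-dependent multiplicative and additive constants. For each $\kappa\ge2$, this count is optimal in the worst case. Prescribing the constant can require almost all links, and a pattern that merely assigns every target can have a gain exponent that is exponential in $n$.

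Three questions remain open. We have not determined whether $2n-1$ is the optimal count for $\kappa=1$. We do not know whether the dependence on $g$ can be removed from Corollary 10. Finally, Theorem 11 concerns one pattern serving all targets. It leaves open whether $O(n)$ links, chosen after the target is known, can achieve a price that depends only on $n$.
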